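\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\pk}{\mathit{pk}}
\newcommand{\keyexch}{\mathit{keyexch}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\fire}{\mathit{fire}}
\newcommand{\select}{\mathit{select}}
\newcommand{\core}{\mathit{core}}
\newcommand{\pub}{{\bullet}}
\newcommand{\lm}{{\triangleright}}
\newcommand{\rmk}{{\triangleleft}}
\newcommand{\lb}{{\langle}}
\newcommand{\rb}{{\rangle}}
\newcommand{\Nat}{\mathbb{N}}

\title[Static Equivalence in Separated Permutative Theories]
{Static Equivalence in Separated Permutative Theories:\\ A Sharp Threshold for Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
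\keywords{Permutative Theories, Security Protocols, Static Equivalence, Undecidability}

\begin{document}

\begin{abstract}
Deduction is decidable in every permutative theory, but static equivalence is not. Bunch, Dwyer Satterfield, Erbatur, Marshall and Ringeissen conjectured that static equivalence is decidable for useful classes of permutative theories containing a key exchange axiom from group messaging. That axiom is separated: its root symbol is kept apart from the inner symbols, which occur below the root. We determine exactly which inner signatures guarantee decidability for separated permutative theories. If the arities of the inner symbols sum to at most one, as they do for the key exchange axiom, then static equivalence is decidable in polynomial time for each fixed theory. Over every other inner signature we construct a fixed separated theory, with only two linear variable-permuting axioms, for which it is undecidable. With two unary inner symbols the axioms can be taken of depth at most two. This example is minimal in three respects: a separated variable-permuting theory has decidable static equivalence if it has one axiom, or has depth one, or has a single inner symbol and that symbol is unary.
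\end{abstract}

\maketitle

\section{Introduction}

In this paper we locate the point at which static equivalence becomes undecidable for permutative theories whose root symbols are kept apart from the symbols below them.

The symbolic analysis of security protocols uses two notions of attacker knowledge~\cite{AC06}. Deduction asks whether a message can be computed from those observed. Static equivalence asks whether two sequences of messages pass the same equality tests. Bunch et al.~\cite{BSE26} study both problems beyond subterm convergent systems, and end by adding axioms that cannot be oriented. They show that deduction is decidable in every permutative theory, and give a combination theorem for deduction~\cite[Theorems~7.3 and~7.4]{BSE26}. Their motivating example comes from a group messaging protocol:
\[
K=\{\,\keyexch(x,\pk(x'),y,\pk(y'))=\keyexch(x',\pk(x),y',\pk(y))\,\}.
\]
Static equivalence is undecidable for permutative theories in general, and even for leaf permutative ones~\cite{EMNR24a,EMNR24b}. Bunch et al.\ conjecture that it is decidable for useful subclasses containing $K$.

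The form of $K$ suggests several restrictions. Its axiom is linear, has depth two, and only permutes variables. It is also \emph{separated}, meaning that the root symbol does not occur below the root. The symbols that do occur there, the \emph{inner} symbols, are unary. We show that all these restrictions together do not give decidability, even for a fixed theory. We then show that limiting the inner signature to that of $K$ does. Our results are the following.
\begin{itemize}
\item There is a fixed separated theory with two linear variable-permuting axioms, of depth at most two and over two unary inner symbols, in which static equivalence is undecidable (Theorem~\ref{thm:unary}).
\item The same holds, without the depth bound, over a single inner symbol of any arity $m\geq2$ (Theorem~\ref{thm:binary}).
\item If the inner symbols are constants and at most one unary symbol, then static equivalence is decidable in polynomial time for each fixed separated permutative theory (Theorem~\ref{thm:ptime}). The axioms may be non-linear and of any depth. This gives a class of the conjectured kind, and by the first two results its condition on the inner signature cannot be relaxed. The proof is not effective in the theory.
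\item Static equivalence is decidable for a single separated variable-permuting axiom (Proposition~\ref{prop:one}), so two axioms are needed in the first two results.
\end{itemize}

\subsection*{Paper Outline}
Section~\ref{sec:prelim} fixes notation and recalls three classical theorems. Section~\ref{sec:reg} introduces separated theories and the register systems used to build them. Section~\ref{sec:undec} proves the undecidability results and Section~\ref{sec:dec} the decidability results. Section~\ref{sec:rel} compares them with earlier work, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Our notation for terms follows~\cite{BN98}. Terms are built from a finite signature $\Sigma$, an infinite set of free constants called \emph{names}, and a set $V$ of variables. The size $|t|$ is the number of symbol occurrences in $t$. Constants and variables have depth $0$. A term, or a tuple of terms, is \emph{linear} if no variable occurs twice in it. If $x=c_1\cdots c_m$ is a word of unary symbols, then $x(t)$ denotes $c_1(\cdots c_m(t)\cdots)$. The empty word is $\varepsilon$.

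\subsection*{Equational Theories}
A theory $E$ is a finite set of axioms $l=r$ containing no names, and $=_E$ is the congruence generated by their instances. It is \emph{permutative} if every symbol and every variable occurs equally often on the two sides of each axiom. Then $E$-equal terms have the same size and contain the same names. In particular the $E$-classes are finite and $=_E$ is decidable. An axiom is \emph{variable-permuting} if $r$ is obtained from $l$ by permuting occurrences of variables, with all function symbols and constants staying in place. It is \emph{linear} if $l$ and $r$ are linear.

\subsection*{Notions of Knowledge}
A \emph{frame} $\phi=\nu\tilde n.\sigma$ consists of a finite set $\tilde n$ of \emph{secret} names and a ground substitution $\sigma$. The variables in the domain of $\sigma$ are \emph{handles}, and the terms in its range are \emph{frame terms}. Names outside $\tilde n$ are \emph{public}. A \emph{recipe} is a term $\zeta$ built from $\Sigma$, public names and handles, and $\zeta\phi$ stands for $\zeta\sigma$. A ground term $t$ is \emph{deducible} if $\zeta\phi=_E t$ for some recipe $\zeta$.

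A \emph{test} is an equation $\zeta=\zeta'$ between recipes. It \emph{holds} in $\phi$ if $\zeta\phi=_E\zeta'\phi$. Two frames with the same secret names and handles are \emph{statically equivalent}, written $\phi\approx_E\psi$, if the same tests hold in both. In complexity statements, terms are written out as trees.

\subsection*{Some Classical Results}
We use the following theorems.
\begin{enumerate}
\item There is a finite monoid presentation, of a group $G$ with generating set $X$, such that it is undecidable whether a word $U\in X^*$ satisfies $U=_G\varepsilon$~\cite{Nov55,Boo59}.
\item The Post Correspondence Problem (PCP) is undecidable~\cite{Pos46}. Given pairs $(u_i,v_i)$ of non-empty words, it asks whether $u_{i_1}\cdots u_{i_k}=v_{i_1}\cdots v_{i_k}$ for some $i_1,\dots,i_k$ with $k\geq1$.
\item Every congruence on the monoid $(\Nat^d,+)$ is a semilinear subset of $\Nat^{2d}$, that is, a finite union of sets of the form $v_0+\Nat v_1+\dots+\Nat v_k$~\cite{ES69}.
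\end{enumerate}

\section{Separated Theories and Register Systems}\label{sec:reg}

\begin{defi}[Separated Theory]\label{def:sep}
Let $\Gamma\subseteq\Sigma$. A theory is \emph{separated over $\Gamma$} if each axiom has the form $f(l_1,\dots,l_n)=f(r_1,\dots,r_n)$, where $n\geq 1$, $f\notin\Gamma$, and all $l_i,r_i$ belong to $T(\Gamma,V)$. The symbols of $\Gamma$ are \emph{inner}. The non-constant symbols outside $\Gamma$ are \emph{outer}. The \emph{weight} of $\Gamma$ is the sum of the arities of its symbols.
\end{defi}

\begin{exa}
Commutativity is separated over $\emptyset$. The theory $K$ is separated over $\{\pk\}$, which has weight one. Associativity is not separated.
\end{exa}

A permutative axiom cannot extract a secret from a message. It can, however, carry a secret from one message into another, through terms that the attacker never writes down.

\begin{exa}\label{exa:transport}
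Consider the axioms
\[
f(a(x),y,z)=f(a(y),x,z),\qquad f(x,y,b(z))=f(x,z,b(y)),
\]
and let $\pub$ be a public name. We have
\[
f(a(k),\pub,b(\pub))=_E f(a(\pub),k,b(\pub))=_E f(a(\pub),\pub,b(k)).
\]
So the test $f(w_1,\pub,b(\pub))=f(a(\pub),\pub,w_2)$ holds in $\nu\{k,k'\}.\{w_1\mapsto a(k),w_2\mapsto b(k)\}$. It fails if $b(k)$ is replaced by $b(k')$.
\end{exa}

Our reductions make such a transfer depend on a long computation. The difficulty is that the attacker chooses all arguments of $f$. The computation can therefore be started in any state, with any messages in any positions. The next definitions isolate what has to be checked. In this section and the next, $\Gamma$ contains no constants and $\pub$ is a fixed public name.

\begin{defi}[Register System]
A \emph{register system} $S$ of width $n\geq1$ over $\Gamma$ is a finite set of rules $\bar l\leftrightarrow\bar r$, where $\bar l$ and $\bar r$ are linear $n$-tuples over $T(\Gamma,V)$ with the same variables. A \emph{step} replaces a whole ground tuple $\bar l\gamma$ by $\bar r\gamma$, or conversely. We write $\bar s\sim\bar t$ if a sequence of steps, called a \emph{derivation}, leads from $\bar s$ to $\bar t$. The theory of $S$ is
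\[
E_S=\{f(\bar l)=f(\bar r)\mid \bar l\leftrightarrow\bar r\in S\},
\]
where $f\notin\Gamma$ is $n$-ary. We call $S$ variable-permuting if the axioms of $E_S$ are.
\end{defi}

\begin{defi}[Rigid and Leaking Systems]
A \emph{merge pair} $(\psi,\theta)$ consists of a frame $\psi$, whose frame terms are built from $\Gamma$, its secret names $\tilde n$ and $\pub$, together with a map $\theta:\tilde n\to\tilde n$. We apply $\theta$ to terms, tuples and frames by replacing secret names. Let $C$ be the least set that contains $\pub$ and the frame terms of $\psi$ and is closed under $\Gamma$.
\begin{itemize}
\item $S$ \emph{leaks} for $(\psi,\theta)$ if there are $\bar s,\bar t\in C^n$ such that $\bar s\theta\sim\bar t\theta$ and some secret name occurs in $\bar s$ but not in $\bar t$.
\item $S$ is \emph{rigid} for $(\psi,\theta)$ if, whenever $\bar s,\bar t\in C^n$, $\bar s\sim\bar s'$ and $\bar s'\theta=\bar t\theta$, we have $\bar s'=\bar t$.
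\end{itemize}
\end{defi}

Taking $\bar s'=\bar s$ shows that rigidity makes $\theta$ injective on $C$.

\subsection{Some Properties of Register Systems}

The first lemma accounts for all recipes, including those that nest $f$ or use further symbols.

\begin{lem}\label{lem:reduce}
Let $\Sigma$ be any signature containing $\Gamma\cup\{f\}$, and let $E=E_S$. If $S$ leaks for $(\psi,\theta)$, then $\psi\not\approx_E\psi\theta$. If $S$ is rigid for $(\psi,\theta)$, then $\psi\approx_E\psi\theta$.
\end{lem}

\begin{proof}
Note that $\zeta(\psi\theta)=(\zeta\psi)\theta$ for every recipe $\zeta$. If $\bar s,\bar t$ witness a leak, choose recipes with $\zeta\psi=f(\bar s)$ and $\zeta'\psi=f(\bar t)$. The test $\zeta=\zeta'$ holds in $\psi\theta$. It fails in $\psi$, because $E$-steps preserve the set of names in a term.

Now let $S$ be rigid. Every test that holds in $\psi$ holds in $\psi\theta$, so we prove the converse. For a ground term $t$, let $\tp(t)$ be the result of replacing by $\pub$ every maximal subterm whose root is outside $\Gamma\cup\tilde n$. Call $t$ \emph{good} if
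\begin{enumerate}
\item $\tp(t)\in C$;
\item for each subterm $g(t_1,\dots,t_m)$ with $g$ outer and $g\neq f$, all $\tp(t_i)$ are in $C$;
\item for each subterm $f(t_1,\dots,t_n)$, there is $\bar s\in C^n$ with $\bar s\sim(\tp(t_1),\dots,\tp(t_n))$.
\end{enumerate}
Every term $\zeta\psi$ is good, and for such a term the tuples in (3) are themselves in $C^n$.

Goodness is preserved by $E$-steps. Indeed, a step at an occurrence of $f$ changes the tuple of tops at that occurrence by one step of $S$. The outer-rooted subterms below it are moved intact. All other tops are unchanged, since the rewritten subterm keeps its root $f$.

Suppose that $(\zeta\psi)\theta=_E(\zeta'\psi)\theta$. The axioms are linear and contain no names, so the same steps can be applied to $\zeta\psi$. This gives a good term $t$ with $\zeta\psi=_E t$ and $t\theta=(\zeta'\psi)\theta$. The terms $t$ and $\zeta'\psi$ can differ only at secret names, and each occurrence of a secret name lies in one of the tops listed in (1)--(3). Corresponding tops of kinds (1) and (2) are equal because $\theta$ is injective on $C$. Those of kind (3) are equal by rigidity. Hence $t=\zeta'\psi$, and the test holds in $\psi$.
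\end{proof}

A tuple of width $Nn$ can be viewed as $N$ \emph{blocks} of width $n$. We say that $S'$ is a \emph{block system over $S$} if every step of $S'$ permutes the blocks and applies at most one step of $S$ to each of them.

\begin{lem}\label{lem:block}
If $S$ is rigid for a merge pair, then so is every block system over $S$.
\end{lem}

\begin{proof}
If $\bar s\sim\bar s'$ in the block system, then each block of $\bar s'$ is derived in $S$ from some block of $\bar s$. Apply rigidity to each block.
\end{proof}

For variable-permuting systems, blocks allow us to reduce the number of rules to two.

\begin{lem}\label{lem:two}
For every variable-permuting register system $S$ there is a variable-permuting register system $S'$ over the same $\Gamma$, with two rules and no greater depth, that is rigid whenever $S$ is rigid and leaks whenever $S$ leaks.
\end{lem}

\begin{proof}
Let the rules of $S$ be $\bar l_i\leftrightarrow\bar r_i$ for $1\leq i\leq m$, with their variables renamed apart. Use blocks in slots indexed by the integers modulo $N=2^{m+1}$. The first rule of $S'$ moves every block to the next slot. The second rule replaces $\bar l_i$ by $\bar r_i$ in slot $2^i$, for all $i$ simultaneously, and leaves the other slots unchanged. This is a block system over $S$, so rigidity is preserved.

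Let $\bar d_j$ be $\bar l_j$ with every variable replaced by $\pub$. Since rule $j$ is variable-permuting, it takes $\bar d_j$ to itself. The differences $2^j-2^i$ with $i\neq j$ are non-zero and pairwise distinct modulo $N$. So for any tuple $\bar s$ we can define $[\bar s]$ to have $\bar s$ in slot $0$, the block $\bar d_j$ in slot $2^j-2^i$ for all $i\neq j$, and $\pub$ everywhere else.

Suppose that rule $i$, read from left to right, takes $\bar s$ to $\bar t$. Shift $[\bar s]$ by $2^i$ slots. Now slot $2^i$ contains $\bar s$, and slot $2^j$ contains $\bar d_j$ for every $j\neq i$. Applying the second rule and shifting back gives $[\bar t]$. Thus $\bar s\sim\bar t$ implies $[\bar s]\sim[\bar t]$. The added components belong to $C$ and contain no secret names, so leaks are preserved.
\end{proof}

\section{Undecidable Static Equivalence Problems}\label{sec:undec}

By Lemmas~\ref{lem:reduce} and~\ref{lem:two}, it is enough to find one variable-permuting register system that leaks on the positive instances of an undecidable problem and is rigid on the negative ones.

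\subsection{Two Unary Inner Symbols}

Let $\Gamma=\{a,b\}$. We first describe a two-stack machine for the word problem of the group $G$ from Section~\ref{sec:prelim}. We then implement it by variable-permuting rules.

Let $\Delta=X\cup\{\Box,\lm,\rmk_1,\rmk_2\}$, where $\Box$ is a blank. Let $T$ consist of the following length-preserving relations:
\begin{itemize}
\item[(T1)] each defining relation of $G$, with its shorter side padded by blanks;
\item[(T2)] $\Box\delta=\delta\Box$, for $\delta\in X\cup\{\lm\}$;
\item[(T3)] $\lm\rmk_1=\lm\rmk_2$.
\end{itemize}
We may assume that no relation has two empty sides.

Write $\Delta=\{\delta_1,\dots,\delta_m\}$ and encode $\delta_i$ as $aab^iab^{m+1-i}$. All code words have three $a$'s and $m+1$ $b$'s. Each ends with $b$ and contains $aa$ only at its beginning, so distinct occurrences of code words never overlap. Marking all these occurrences gives every word over $\{a,b\}$ a unique \emph{reading}, as a sequence of letters of $\Delta$ and leftover letters $a,b$. Adding or removing a code word at the front of a word does the same to its reading. From now on we identify words over $\Delta$ with their codes.

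The machine $M$ acts on pairs of words over $\{a,b\}$ by the instructions
\begin{align*}
(\delta x,\,y)&\leftrightarrow(x,\,\delta y)&&\text{for }\delta\in X\cup\{\Box,\lm\},\\
(x,\,ly)&\leftrightarrow(x,\,ry)&&\text{for }l=r\text{ in }T.
\end{align*}
Instructions of the first kind are called \emph{shifts}.

\begin{lem}\label{lem:machine}
Let $U\in X^*$.
\begin{enumerate}
\item If $U=_G\varepsilon$, then for all large $N$ the machine $M$ can go from $(\varepsilon,\Box^N\lm U\rmk_1)$ to $(\varepsilon,\Box^{N+|U|}\lm\rmk_2)$, where $|U|$ is the length of $U$ over $X$.
\item If $U\neq_G\varepsilon$ and $j\in\{1,2\}$, then $M$ cannot go from a pair whose $j$-th word ends with $\lm U\rmk_1$ to a pair whose $j$-th word ends with $\rmk_2$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Shifts allow a relation of $T$ to be applied anywhere in the second word. By (T2), blanks can be moved to any position left of $\rmk_1$. With enough blanks, (T1) therefore simulates a derivation of $\varepsilon$ from $U$. Move all blanks to the left and apply (T3).

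(2) We argue on readings. No instruction removes $\rmk_1$ from the first word, which settles $j=1$. For $j=2$, let the \emph{tape} of $(x,y)$ be the reading of $x$ in reverse order, followed by the reading of $y$. Consider the following property: $y$ is non-empty, and the tape ends with $\lm U'\rmk_1$, where $U'\in(X\cup\{\Box\})^*$ equals $U$ in $G$ once its blanks are deleted. It holds initially. Shifts leave the tape unchanged and cannot move $\rmk_1$. Relations (T1) and (T2) preserve the property. Relation (T3) can touch this suffix only when $U'$ is empty, which is impossible since $U\neq_G\varepsilon$. So $y$ always ends with $\rmk_1$.
\end{proof}

The instructions of $M$ are not variable-permuting. We break them into rules of the same shape as $K$.

\begin{defi}[Exchange]
An \emph{exchange} on a set $I$ of registers is given by labels $\lambda_i\in\{\varepsilon,a,b\}$, for $i\in I$, and a permutation $\pi$ of $I$ with $\pi^2=\mathrm{id}$. It is the rule
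\[
(\lambda_i(x_i))_{i\in I}\leftrightarrow(\lambda_i(x_{\pi(i)}))_{i\in I}.
\]
\end{defi}

We view the content of a register as a \emph{stack}, that is, a word above a name. Stacks keep their identity as they move between registers. An exchange removes $\lambda_i$ from the top of the stack in register $i$, moves that stack to register $\pi(i)$, and puts $\lambda_{\pi(i)}$ on it. Both directions of the rule define the same partial map, which is its own inverse.

Two exchanges move a letter $c$ from the top of one stack to the top of another:
\[
(x,\,c(y))\ \mapsto\ (y,\,c(x))\ \mapsto\ (c(x),\,y).
\]
Afterwards both stacks are back in their original registers.

Take four \emph{data registers}: two for the words of $M$, a \emph{pool} for $a$ and a pool for $b$. Each instruction of $M$ has the form $(\alpha_1x,\alpha_2y)\leftrightarrow(\beta_1x,\beta_2y)$, where $\alpha_1\alpha_2$ and $\beta_1\beta_2$ are non-empty and have the same numbers of $a$'s and of $b$'s. Implement it by moving the letters of $\alpha_1$ and $\alpha_2$ to their pools, one at a time, and then building $\beta_1$ and $\beta_2$ from the pools. This sequence of exchanges is applicable exactly when the instruction is applicable from left to right, and it has the same effect. It restores both pools and leaves every stack in its original register. The reversed sequence implements the other direction.

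Let $H$ be the undirected graph with a vertex $q_0$ and, for each instruction, a cycle through $q_0$ whose successive edges carry these exchanges. The cycles are otherwise disjoint, and each has at least four edges. Let $P$ be the length of the longest cycle.

The register system $S_1$ has the four data registers and one \emph{control register} for each vertex and each edge of $H$. Its rules are the following exchanges. Labels that are not mentioned are $\varepsilon$, and registers are moved only as stated.
\begin{itemize}
\item $\fire(e)$, for an edge $e$ with ends $q,q'$. Register $e$ has label $a$ and all other edge registers have label $b$. Registers $q$ and $q'$ are swapped. The data registers undergo the exchange carried by $e$.
\item $\select(q,e,e')$, for distinct edges $e,e'$ at a vertex $q$. Register $q$ has label $a$ and all other vertex registers have label $b$. Registers $e$ and $e'$ are swapped.
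\end{itemize}
Data stacks, vertex stacks and edge stacks never mix. No rule moves a control register that it labels by $a$ or $b$, so the word of a control stack never changes.

\begin{lem}\label{lem:walk}
In every derivation of $S_1$, from any tuple, the edges fired form a walk in $H$. Conversely, every applicable sequence of exchanges along a walk is the data part of a derivation in which each control register contains $a(\pub)$ or $b(\pub)$.
\end{lem}

\begin{proof}
If at most one distinct edge is fired, the walk goes back and forth along it. Suppose that two distinct edges are fired. Then exactly one edge stack begins with $a$, and we call its register the \emph{current edge}. Only the current edge can be fired, so some $\select$ step changes it. Hence exactly one vertex stack begins with $a$, and we call its register the \emph{current vertex}. At that $\select$ step, the current vertex is an end of the current edge.

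Every step preserves this incidence. A $\fire$ step moves the current vertex to the other end of the current edge. A $\select$ step changes the current edge, if at all, to another edge at the current vertex. Since steps are reversible, the incidence holds throughout the derivation. The current vertex therefore traces the required walk.

For the converse, put $a(\pub)$ in the registers of the first vertex and the first edge of the walk, and $b(\pub)$ in the other control registers. Fire the edges in order, using $\select$ whenever the next edge is not current.
\end{proof}

\begin{thm}\label{thm:unary}
There is a theory $E$, separated over two unary symbols and consisting of two linear variable-permuting axioms of depth at most two, such that static equivalence modulo $E$ is undecidable. This holds already for frames with two handles.
\end{thm}

\begin{proof}
Given $U\in X^*$, let $u=\Box^P\lm U\rmk_1$ and $v=\Box^P\lm\rmk_2$. Put
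\[
\psi=\nu\{k,k'\}.\{w_1\mapsto u(k),\ w_2\mapsto v(k')\},
\]
and let $\theta$ send both names to $k$. The set $C$ consists of the terms $x(\pub)$, $xu(k)$ and $xv(k')$ with $x\in\{a,b\}^*$.

Suppose that $U=_G\varepsilon$. Take $N\geq P$ as in Lemma~\ref{lem:machine}(1). Let $\bar s$ and $\bar t$ have the data parts
\[
(\pub,\ \Box^N\lm U\rmk_1(k),\ \pub,\ \pub)\quad\text{and}\quad(\pub,\ \Box^{N+|U|}\lm\rmk_2(k'),\ \pub,\ \pub).
\]
Lemma~\ref{lem:walk} provides control parts such that $\bar s\theta\sim\bar t\theta$. All components are in $C$, and $k$ occurs in $\bar s$ but not in $\bar t$. So $S_1$ leaks.

Suppose that $U\neq_G\varepsilon$, and assume that $\bar s\sim\bar s'$ and $\bar t$ violate rigidity. Then some register holds the same word in $\bar s'$ and in $\bar t$, above $k$ in one and above $k'$ in the other. Follow this stack of $\bar s'$ back to $\bar s$. Since the components of $\bar s$ and $\bar t$ are in $C$, its word ends with $u$ at one end of the derivation and with $v$ at the other. Reversing the derivation if necessary, we may assume that it ends with $u$ first. No word ends with both $u$ and $v$, so the stack is a data stack.

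By Lemma~\ref{lem:walk}, the data undergo the exchanges along a walk in $H$. Two consecutive traversals of one edge cancel, so we may delete them. Every vertex other than $q_0$ has degree two. The remaining walk therefore consists of an initial part with at most $P$ edges, a possibly empty sequence of complete cycles, and a final part with at most $P$ edges.

An exchange removes at most one letter from each stack. So after the initial part our stack still ends with $\lm U\rmk_1$. By the same argument in reverse, it already ends with $\rmk_2$ before the final part. The complete cycles return each stack to its register, restore the pools, and act on the other two registers as instructions of $M$. This contradicts Lemma~\ref{lem:machine}(2). So $S_1$ is rigid.

Apply Lemma~\ref{lem:two} to $S_1$, and let $E$ be the theory of the resulting system. It does not depend on $U$, and its axioms have depth at most two. By Lemma~\ref{lem:reduce}, $\psi\approx_E\psi\theta$ if and only if $U\neq_G\varepsilon$.
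\end{proof}

\subsection{One Inner Symbol of Higher Arity}

The previous construction uses the fact that no term matches both $a(x)$ and $b(x)$. Over a single symbol, a sufficiently deep complete tree matches all the linear patterns of a system, so the same form of control is not available. We instead encode a PCP instance in the secret names of the frame.

We first recast PCP as a question of unique factorization, in the standard way (see~\cite{CR87,KBS91}). A \emph{domino} is a pair of words, and the \emph{product} of a sequence of dominoes is their componentwise concatenation.

\begin{lem}\label{lem:domino}
From a PCP instance one can compute disjoint alphabets $A,B$ and dominoes $(\alpha_d,\beta_d)\in A^*\times B^*$, for $d$ in a finite set $D$, with the following properties. All $\alpha_d,\beta_d$ have length at least two, and the $\beta_d$ are pairwise distinct. If the instance has a solution, then two non-empty sequences of equal length, with no domino in common, have the same product. If it has none, then distinct sequences have distinct products.
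\end{lem}

\begin{proof}
Take new letters $\#$, $*$, $\$$ and, for each pair $(u_i,v_i)$, new letters $i$ and $i'$. Use the dominoes
\[
\begin{array}{llll}
\text{upper:}&(u_i,\ i'),&(u_i,\ {*}\,i),&(\#,\ {*}\,\$),\\
\text{lower:}&(v_i,\ i'\,{*}),&(v_i,\ i\,{*}),&(\#,\ \$).
\end{array}
\]
A solution $i_1,\dots,i_k$ gives an upper and a lower sequence of length $k+1$ with the same product. Its second component is $i_1'\,{*}\,i_2\,{*}\cdots{*}\,i_k\,{*}\,\$$.

Conversely, suppose that two distinct sequences have the same product, and cancel their common prefix. Both remain non-empty, and the second components of their first dominoes must be $i'$ and $i'\,{*}$ for some $i$. The first sequence now lags by $*$. It must continue with ${*}\,j$, which forces $j\,{*}$ in the second sequence and restores the lag, or with ${*}\,\$$, which forces $\$$. The latter happens eventually. Comparing the first components up to the first $\#$ gives a solution.

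Finally, double every letter to obtain the length condition.
\end{proof}

Let $\Gamma$ consist of one binary symbol, written $s\cdot t$. The \emph{yield} of a term is its sequence of leaves. The register system $S_2$ has a \emph{list} register followed by four \emph{tracks}. Its first rule, \emph{unzip}, is
\[
\bigl((t_1\cdot(t_2\cdot(t_3\cdot t_4)))\cdot z,\ z_1,\ z_2,\ z_3,\ z_4\bigr)
\leftrightarrow
\bigl(z,\ z_1\cdot t_1,\ z_2\cdot t_2,\ z_3\cdot t_3,\ z_4\cdot t_4\bigr),
\]
where $t_1=x_1$, $t_2=x_2\cdot y_2$, $t_3=x_3\cdot y_3$ and $t_4=x_4$. For each track there is also a \emph{rotation} $x\cdot(y\cdot z)\leftrightarrow(x\cdot y)\cdot z$, which leaves the other registers unchanged.

Given the dominoes, we define a merge pair. The secret names are two brackets $\lb$ and $\rb$, the letters of $A\cup B$, and a copy of each letter in each \emph{color} $d\in D$. The map $\theta$ erases colors. For a word $\alpha=e_1\cdots e_m$, let $[\alpha]_d$ be the term $e_1\cdot(e_2\cdot(\cdots e_m))$ with all letters in color $d$. The frame $\psi$ has one frame term
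\[
W_d=\lb\cdot([\alpha_d]_d\cdot([\beta_d]_d\cdot\rb))
\]
for each $d\in D$. We call $\lb$, $[\alpha_d]_d$, $[\beta_d]_d$ and $\rb$ its four \emph{parts}.

\begin{lem}\label{lem:unzip}
If the PCP instance has a solution, then $S_2$ leaks for $(\psi,\theta)$. Otherwise $S_2$ is rigid for $(\psi,\theta)$.
\end{lem}

\begin{proof}
For a sequence $d_1,\dots,d_k$, consider the tuple with list $W_{d_1}\cdot(\cdots(W_{d_k}\cdot\pub))$ and with $\pub$ on each track. Unzip $k$ times. After each unzip, rotate from left to right until each track is a left comb. The $\theta$-image of the final tuple depends only on $k$ and on the product of the sequence. If the instance has a solution, the two sequences of Lemma~\ref{lem:domino} therefore give a leak.

Suppose that there is no solution. To compute the \emph{summary} of a tuple, unzip from left to right as long as possible, and record the remaining list and the yields of the four tracks. Every step of $S_2$ preserves the summary. The summary commutes with $\theta$, and it contains all leaves of the tuple in an order that depends only on the shape of the tuple. So two tuples with the same $\theta$-image and the same summary are equal. To prove rigidity, it is thus enough to show that the summary of a tuple in $C^5$ is determined by the $\theta$-image of that summary.

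A term of $C$ is $\pub$, or some $W_d$, or $s\cdot t$ with $s,t\in C$. A term whose left argument is not a leaf cannot be a $W_d$. Suppose that unzip applies to a list in $C$. Then both arguments of the list are in $C$. Since $t_2$ and $t_3$ are not variables, the left argument is either some $W_d$, or else the instances of $t_1,\dots,t_4$ are all in $C$.

Let $W_{d_1},\dots,W_{d_k}$ be the frame terms that are split by unzip while the summary is computed. The remaining list is in $C$, so its yield is a concatenation of copies of $\pub$ and \emph{complete yields} $\lb\alpha_d\beta_d\rb$, in color $d$. The yield of track $j$ is a concatenation of copies of $\pub$, complete yields and, in order, the yields of the $j$-th parts of $W_{d_1},\dots,W_{d_k}$.

We now recover the colors after they have been erased. In the list and on tracks $1$ and $4$, every maximal factor over $A\cup B$ is the word $\alpha_d\beta_d$ of a complete yield, and this word determines $d$. On tracks $2$ and $3$ all brackets belong to complete yields, which can therefore be located and colored. Deleting these yields and the copies of $\pub$ leaves $\alpha_{d_1}\cdots\alpha_{d_k}$ and $\beta_{d_1}\cdots\beta_{d_k}$. By Lemma~\ref{lem:domino} these two words determine $d_1,\dots,d_k$, and hence the remaining colors.
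\end{proof}

\begin{thm}\label{thm:binary}
For every $m\geq2$ there is a theory $E$, separated over a single $m$-ary symbol and consisting of two linear variable-permuting axioms, such that static equivalence modulo $E$ is undecidable.
\end{thm}

\begin{proof}
We first make $S_2$ variable-permuting. The system $S_3$ has two blocks of width five and a rule that swaps them. For each rule $\bar l\leftrightarrow\bar r$ of $S_2$, with a renamed copy $\bar l'\leftrightarrow\bar r'$, it also has the rule
\[
(\bar l,\ \bar r')\leftrightarrow(\bar l',\ \bar r).
\]
This rule is linear and variable-permuting. It applies the original rule forwards to one block and backwards to the other, and swaps the two. So $S_3$ is a block system over $S_2$, and rigidity is preserved.

To simulate a derivation of $S_2$ with $k$ steps, fill the second block with complete binary trees of depth $5k$ whose leaves are $\pub$. The rules of $S_2$ have depth at most five. A block in which all leaves have depth at least five therefore matches both sides of every rule, and a step lowers the least depth of a leaf by at most five. So this block can accompany all $k$ steps, with swaps inserted as needed. It stays in $C^5$ and contains no secret names. Hence leaks are preserved.

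If $m>2$, let $g$ be the $m$-ary symbol. In each rule of $S_3$, replace every subterm $s\cdot t$ by $g(s,t,z_3,\dots,z_m)$. Use fresh variables for each position, the same on both sides of the rule. In the frame, replace $s\cdot t$ by $g(s,t,\pub,\dots,\pub)$. The rules remain linear and variable-permuting, and the second replacement carries leaks to leaks.

For rigidity, let $C'$ be the set $C$ of the new merge pair. Define
\[
\core(g(t_1,\dots,t_m))=\core(t_1)\cdot\core(t_2),
\]
with leaves unchanged, and call the discarded arguments \emph{side terms}. A term of $C'$ has its core in $C$ and its side terms in $C'$. Suppose that $S_3$ is rigid. Then $\theta$ is injective on $C$, and hence on $C'$ by induction on size. A step of the new system acts on cores as a step of $S_3$ and permutes the side terms. Let $\bar s,\bar t$ be tuples over $C'$ with $\bar s\sim\bar s'$ and $\bar s'\theta=\bar t\theta$. The cores of $\bar s'$ and $\bar t$ agree by rigidity, and their side terms agree by injectivity. Thus $\bar s'=\bar t$.

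The resulting system does not depend on the PCP instance. Lemmas~\ref{lem:unzip}, \ref{lem:two} and~\ref{lem:reduce} complete the proof.
\end{proof}

\section{Decidable Static Equivalence Problems}\label{sec:dec}

We now show that these examples cannot be made smaller in their inner signature or in their number of axioms. Note that in a separated theory, $E$-equal terms have the same root symbol.

\subsection{Inner Signatures of Weight at Most One}

Fix a permutative theory $E$ separated over $\Gamma$, where $\Gamma$ consists of constants and at most one unary symbol $p$. Let $n$ be the largest arity in $\Sigma$. Frames may use all of $\Sigma$.

An \emph{atom} is a constant, a name, or a ground term with an outer root. Every ground term can be written uniquely as $p^m(t)$ with $t$ an atom. We call $m$ its \emph{height}. (If $p$ is absent, all heights are $0$.) Two terms are $E$-equal exactly when they have the same height and $E$-equal atoms.

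\begin{lem}\label{lem:atoms}
Let $g$ be outer. The truth of a ground equation $g(\bar s)=_E g(\bar t)$ is unchanged if the atoms of the arguments, other than constants of $\Gamma$, are replaced by names, with one distinct name for each $E$-class.
\end{lem}

\begin{proof}
Make the replacement in every term of a derivation. A step at the root remains a step, since the replaced atoms lie within the instances of variables. A step below the root takes place within an atom and becomes an identity. Conversely, substitute a representative of each class for its name.
\end{proof}

\begin{lem}\label{lem:deduce}
Equality modulo $E$ and deducibility are decidable in polynomial time. For a deducible term $t$, a recipe of size at most $|t|$ can be found in polynomial time.
\end{lem}

\begin{proof}
Let the input have size $L$. Let $Q$ be the set of terms $p^j(t)$ of size at most $L$, where $t$ is an atom occurring in the input. Then $|Q|\leq L^2$. Since $E$ is permutative, a root step only permutes the atoms of the arguments and redistributes their heights. So every term that is $E$-equal to a member of $Q$ has its arguments $E$-equal to smaller members of $Q$.

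Process $Q$ by increasing size. By Lemma~\ref{lem:atoms}, equality of outer-rooted terms is a reachability question among at most $|Q|^n$ tuples of classes that have already been computed. A term of $Q$ is deducible if and only if it is $E$-equal to a frame term, to a constant of $\Sigma$, to a public name, or to $h(t_1,\dots,t_k)$ for some $h\in\Sigma$ and smaller deducible $t_i\in Q$. This can be checked in the same order, recording recipes. The size bound holds because $|\zeta|\leq|\zeta\phi|=|t|$.
\end{proof}

Call a frame \emph{irredundant} if no handle has a value that is deducible from the other handles. A \emph{flat test} has the form $g(\bar\zeta)=g(\bar\zeta')$, where $g$ is outer and every argument is $p^j(\kappa)$ for some $j\geq 0$ and some handle, constant of $\Sigma$ or public name $\kappa$.

\begin{lem}\label{lem:flat}
Whether a flat test holds in an irredundant frame depends only on the heights of the values of the handles occurring in the test. Two irredundant frames in which the same flat tests hold are statically equivalent.
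\end{lem}

\begin{proof}
Let $\phi$ be irredundant, and write $w\phi=p^{m_w}(t_w)$ with $t_w$ an atom. Then:
\begin{itemize}
\item the atoms $t_w$ are pairwise distinct modulo $E$, since otherwise one frame term is obtained from another by applying $p$ zero or more times;
\item no $t_w$ is a constant of $\Sigma$ or a public name;
\item no $t_w$ is $E$-equal to $\zeta\phi$ for an outer-rooted recipe $\zeta$. Such a recipe cannot contain $w$, because $|\zeta\phi|=|t_w|\leq|w\phi|$. So $p^{m_w}(\zeta)$ would deduce $w\phi$ from the other handles.
\end{itemize}
These facts and Lemma~\ref{lem:atoms} give the first statement.

For the second, we show by induction on $|\zeta|+|\zeta'|$ that the two frames agree on every test $\zeta=\zeta'$. Write $\zeta=p^j(\kappa)$ and $\zeta'=p^{j'}(\kappa')$, where $\kappa,\kappa'$ do not have root $p$. If one of $\kappa,\kappa'$ is not outer-rooted, the facts above show that in either frame the test holds exactly when $\zeta$ and $\zeta'$ are identical. Otherwise the test fails in both frames unless $j=j'$ and $\kappa,\kappa'$ have the same root.

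In the remaining case, remove the leading $p$'s from the arguments of $\kappa$ and $\kappa'$, and consider the outer-rooted recipes so obtained. By induction, the same equalities hold among them in both frames. Replace them by fresh public names, one for each class. This turns $\kappa=\kappa'$ into a flat test. By Lemma~\ref{lem:atoms} and the facts above, in either frame the flat test holds exactly when $\kappa=\kappa'$ does.
\end{proof}

All that the attacker can learn about an irredundant frame is thus information on heights. How much can be learned depends on the theory.

\begin{exa}
Take the axiom $f(p^h(x),y,z)=f(p^h(x),z,y)$, distinct public names $c,c'$, and a frame in which $w$ has the value $p^m(k)$. The test $f(p^j(w),c,c')=f(p^j(w),c',c)$ holds exactly when $j+m\geq h$. These tests reveal $\min(m,h)$.
\end{exa}

In general the axioms may simulate a counter machine, and it is not clear which tests to try. The next proof avoids choosing them.

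\begin{thm}\label{thm:ptime}
Let $E$ be a fixed permutative theory, separated over an inner signature of weight at most one. Then static equivalence modulo $E$ is decidable in polynomial time.
\end{thm}

\begin{proof}
Suppose that a test $w=\zeta$ holds in one of the frames, where the handle $w$ does not occur in $\zeta$. If it fails in the other frame, the frames are not equivalent. If it holds in both, we may remove $w$ from both, since $w$ can be replaced by $\zeta$ in any test. By Lemma~\ref{lem:deduce}, in polynomial time we either find the frames inequivalent or make both irredundant. If $p$ is absent, the irredundant frames are equivalent by Lemma~\ref{lem:flat}. So assume that $p$ is present.

For $\bar m\in\Nat^d$ consider the irredundant frame
\[
\phi_{\bar m}=\nu\{k_1,\dots,k_d\}.\{w_i\mapsto p^{m_i}(k_i)\mid 1\leq i\leq d\}.
\]
Write $\bar m\equiv_d\bar m'$ if the same flat tests hold in $\phi_{\bar m}$ and $\phi_{\bar m'}$. This equivalence relation is a congruence on $(\Nat^d,+)$. Indeed, adding $1$ to the $i$-th coordinate of both vectors amounts to replacing $w_i$ by $p(w_i)$ in the tests, and this keeps a flat test flat. Hence $\equiv_d$ is semilinear~\cite{ES69}. Membership in a fixed semilinear set can be decided in time polynomial in the entries of the vector, by trying all coefficients.

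A flat test contains at most $2n$ handles. By Lemma~\ref{lem:flat}, two irredundant frames are therefore equivalent if and only if, for every $d\leq2n$ and every choice of $d$ handles, their two vectors of heights are related by $\equiv_d$. There are polynomially many such checks, and they involve only the fixed sets $\equiv_1,\dots,\equiv_{2n}$.
\end{proof}

\begin{rem}\label{rem:effective}
The proof shows that an algorithm exists for each $E$. It does not compute the sets $\equiv_d$ from $E$. For $K$ itself, the next result gives an explicit procedure.
\end{rem}

\subsection{A Single Axiom}

\begin{prop}\label{prop:one}
Let $E$ consist of one variable-permuting axiom $l=r$, separated over any inner signature. Then static equivalence modulo $E$ is decidable.
\end{prop}

\begin{proof}
Let $L\geq1$ bound the sizes of the frame terms of $\phi$ and $\psi$. Call a test \emph{small} if both recipes have size at most $L|l|$. Up to renaming names that do not occur in the frames, there are finitely many small tests. Suppose that the frames agree on them. By symmetry it suffices to show, by induction on $|\zeta\phi|$, that every test $\zeta=\zeta'$ holding in $\phi$ holds in $\psi$.

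If one recipe has size one, the test is small. Otherwise the recipes have the same root. If their corresponding arguments are equal in $\phi$, the induction hypothesis applies.

In the remaining case, a derivation from $\zeta\phi$ to $\zeta'\phi$ contains a root step. Let $\Pi$ be the set of variable positions of $l$. In a term that agrees with $l$ above $\Pi$, separation forces every non-root step to occur at or below a position of $\Pi$. A root step only permutes the subterms at $\Pi$. So all terms of the derivation agree with $l$ above $\Pi$.

Call a subterm at a position of $\Pi$ \emph{large} if its size exceeds $L$. A large subterm of $\zeta\phi$ or $\zeta'\phi$ cannot lie within a frame term, so it is the value of the subrecipe at that position. Replace these subrecipes by fresh public names, one for each $E$-class of values. The resulting test is small. It holds in $\phi$, as we see by making the same replacement throughout the derivation. Hence it holds in $\psi$. By induction, subrecipes that received the same name are also equal in $\psi$. Substituting their values in $\psi$ for the names gives $\zeta\psi=_E\zeta'\psi$.
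\end{proof}

Together, the results of this section and the previous one give the classification announced in the introduction.

\begin{cor}\label{cor:main}
For a finite inner signature $\Gamma$, the following are equivalent, where the outer symbols may be chosen freely:
\begin{enumerate}
\item $\Gamma$ has weight at most one;
\item static equivalence is decidable in polynomial time for each permutative theory separated over $\Gamma$;
\item static equivalence is decidable for each theory separated over $\Gamma$ that consists of two linear variable-permuting axioms.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:ptime} shows that (1) implies (2), and (2) implies (3). A signature of weight at least two contains two unary symbols or a symbol of arity at least two. Then (3) fails by Theorem~\ref{thm:unary} or Theorem~\ref{thm:binary}. The unused symbols of $\Gamma$ do no harm, since Lemma~\ref{lem:reduce} allows further symbols in $\Sigma$.
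\end{proof}

A separated theory of depth one is separated over a set of constants, so Theorem~\ref{thm:ptime} applies to it. Thus none of the three bounds in Theorem~\ref{thm:unary} (two axioms, depth two, two unary symbols) can be lowered to one.

\section{Relation to Existing Results}\label{sec:rel}

\subsection{Deduction and Combination}
Deduction is decidable in all the theories constructed here, by~\cite[Theorem~7.3]{BSE26}. They therefore separate the two knowledge problems. An earlier separation, by a convergent system, is due to Borgstr\"om~\cite{Bor06}.

The combination theorem~\cite[Theorem~7.4]{BSE26}, which builds on~\cite{EMR17}, concerns deduction in the union of a contracting system $R$ and a permutative theory. Theorem~\ref{thm:unary} limits any version of it for static equivalence. Such a version fails even when $R$ is empty and the permutative theory is separated and has two linear variable-permuting axioms of depth at most two. Our proofs use no result on contracting systems.

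\subsection{Other Classes of Permutative Theories}
Unification is undecidable for permutative theories~\cite{Sch89}, and Narendran and Otto~\cite{NO97} gave a variable-permuting example. Static equivalence is decidable for shallow permutative theories such as commutativity~\cite{EMR20}, which already covers the decidability part of our weight zero case.

The closest earlier work is by Erbatur, Marshall, Narendran and Ringeissen. They proved static equivalence undecidable for leaf permutative theories~\cite{EMNR24a,EMNR24b}, and later compared the knowledge problems with unification and matching~\cite{EMNR25}. Variable-permuting axioms are leaf permutative, so Theorems~\ref{thm:unary} and~\ref{thm:binary} strengthen their undecidability theorem.

The paper~\cite{EMNR24b} also reports decidability for a restricted class of permutative theories. As we recall it, that class consists of variable-permuting theories that are ``separate'' in a sense close to Definition~\ref{def:sep}, and the idea of imposing separation should be credited there. We have not been able to check the exact definition, and nothing above depends on it. Our positive results may overlap with theirs on variable-permuting theories. On the other hand, Theorem~\ref{thm:unary} shows that separation in our sense does not suffice, even for linear variable-permuting axioms. Any decidability theorem for such theories needs a further hypothesis.

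\section{Conclusions and Future Work}\label{sec:concl}

We have determined which inner signatures guarantee decidable static equivalence for separated permutative theories. The inner signature of the key exchange theory $K$ does, whatever the axioms, and constants may be added to it. Adding any other inner symbol admits an undecidable theory with two linear variable-permuting axioms.

Several questions remain. We do not know whether the weight one problem is decidable when the theory is part of the input (Remark~\ref{rem:effective}). The root symbol in Theorem~\ref{thm:unary} has a very large arity, and it would be interesting to find the least arity that permits undecidability at depth two. Finally, Proposition~\ref{prop:one} uses separation, and we leave open whether a single variable-permuting axiom without this restriction can have undecidable static equivalence.

\end{document}
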